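# The Price of Nesting Bayes Optimal Discriminant Subspaces

Claude

*Autonomous unpublished manuscript*

**Abstract**

Discriminant analysis usually returns an ordered list of features, of which the user keeps the first $d$. We determine how much Bayes accuracy this format must sacrifice for $C$ homoscedastic Gaussian classes with equal priors, when each prefix of the list is compared with the best subspace of the same dimension. For any fixed number $D\ge2$ of features, the worst-case loss is a factor $\Theta(\ln C)$. The obstruction is a Besicovitch-type arrangement of class means in $\mathbb R^3$. More generally, for $2\le D\le\ln C$ the loss is $(m/\ln 2m)^{D/2}\ln C$, where $m=\min\{D,(\ln C)/D\}$, up to an absolute constant per feature. For longer lists it is a power of $C$. In additive terms, the worst-case excess Bayes error of the best list is exactly $1/2$. The optimal ratio is attained by sampling the features from a Gaussian whose covariance is a weighted mean of the optimal projectors. In comparison, extracting Bayes optimal directions one at a time loses a factor $\Theta(C^{1-1/d})$ in dimension $d$.

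**Index terms:** Linear discriminant analysis, feature extraction, Bayes error, nested subspaces, Besicovitch sets, random projections.

## 1 Introduction

One attraction of Linear Discriminant Analysis (LDA) is that a single computation serves every target dimension. The first feature gives a one-dimensional summary of the data, the first two give a plot, and more can be appended without revising the earlier ones. In other words, the subspaces are *nested*.

The subspaces of LDA need not minimize the Bayes error. Hamsici and Martinez [10] showed how to compute the line that does, for any number of homoscedastic Gaussian classes. They obtain further features by repeating this computation in the orthogonal complement of those already chosen, so their subspaces are nested too. This raises a question that is independent of any algorithm: *can one ordered list of features be nearly Bayes optimal at every length?*

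In this paper we answer the question with matching upper and lower bounds. Let $\rho_D(C)$ be the smallest factor such that every problem with $C$ classes admits a list of $D$ features, each prefix of which is within that factor of the optimal accuracy for its dimension. Our main result is

$$\rho_D(C)=e^{\pm O(D)}\left(\frac{m}{\ln 2m}\right)^{D/2}\ln C,\qquad m=\min\Big\{D,\frac{\ln C}{D}\Big\},\qquad 2\le D\le \ln C .$$

In particular, the loss is unbounded even for two features. There are problems in $\mathbb R^3$ where the best line classifies almost half of the samples correctly and the best plane almost all of them. Yet in every nested pair, either the line is almost always wrong or the plane is wrong almost half of the time.

Section 2 defines the problem, discusses earlier work and analyzes the recursion of [10]. Section 3 constructs the three-dimensional examples. Section 4 gives the sampling algorithm and proves the formula above. It also shows that one spare feature removes the dependence on $C$. Conclusions are in Section 5.

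## 2 The Non-optimality of Recursive Extraction

We work in the whitened space. The $C$ classes have equal priors, identity covariance and means $\mu_1,\dots,\mu_C\in\mathbb R^p$, which may repeat. Let $T$ be the set of means. For a finite nonempty $Y\subset\mathbb R^d$ define

$$N(Y)=\int_{\mathbb R^d}\max_{y\in Y}\varphi_d(x-y)\,dx,$$

where $\varphi_d$ is the standard Gaussian density. For a subspace $V$ with orthogonal projector $P_V$, write $N(T|V)=N(P_VT)$, or $N(V)$ when $T$ is understood. The Bayes accuracy in $V$ is $N(V)/C$, and the Bayes error is $g(V)=1-N(V)/C$. Let $N_d^*$ and $g_d^*$ be the optimal values over all subspaces of dimension at most $d$.

A *flag* is a chain $F_1\subseteq\dots\subseteq F_D$ with $\dim F_d\le d$. The multiplicative and additive prices of nesting are

$$\rho_D(C)=\sup_{p,\ |T|\le C}\ \inf_{F}\ \max_{d\le D}\frac{N_d^*}{N(F_d)},\qquad 
\Delta_D=\sup_{p,\ C,\ \mu}\ \inf_F\ \max_{d\le D}\big(g(F_d)-g_d^*\big).$$

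Both are nondecreasing in $D$. Enlarging a subspace cannot lower its accuracy, so in lower bounds we may take $\dim F_d=d$. Throughout, $K$ and $c$ denote positive absolute constants that may change from line to line, and $\|M\|$ is the operator norm.

The integral $N$ is also known as the Shtarkov integral of the Gaussian location model; see Mourtada [14]. We need the following elementary properties.

**Lemma 1.** *Let $Y\subset\mathbb R^d$ be finite and nonempty.*

1. *$N$ is monotone, subadditive and translation invariant, and $1\le N(Y)\le|Y|$. If $\|M\|\le1$, then $N(MY)\le N(Y)$. In particular, isometric embeddings preserve $N$.*
2. *If $Y$ lies in a box with sides $b_i$, then $N(Y)\le\prod_i(1+b_i/\sqrt{2\pi})$.*
3. *If $Y$ meets exactly $Q$ of the cubes $z+[0,1)^d$, $z\in\mathbb Z^d$, then $3^{-d}Q\le N(Y)\le2^dQ$.*
4. *If $Y\subseteq\{Mz:\|z\|^2\le r\}$, then $N(Y)\le e^{r/2}\det(I+MM^T)^{1/2}$.*
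5. *If distinct points of $Y$ are at least $s$ apart, then $N(Y)\ge|Y|\Pr(\|Z\|<s/2)$, where $Z$ is standard Gaussian in $\mathbb R^d$.*

*Proof.* In item 1, only the contraction property needs an argument. From a Gaussian sample $X$ with mean $y$, form $MX+(I-MM^T)^{1/2}Z'$ with $Z'$ an independent standard Gaussian. This has mean $My$ and identity covariance. Hence any classifier for the means $My$ yields an equally accurate one for the means $y$.

For item 2, maximize over the whole box, which factors the integral. The upper bound in item 3 then follows by subadditivity. For the lower bound, a Gaussian centered in a unit cube gives that cube mass at least $(\Phi(1)-\frac12)^d>3^{-d}$, where $\Phi$ is the standard Normal cdf. Item 4 follows by integrating the bound on $\varphi_d(x-Mz)$ given by

$$\|x-Mz\|^2+\|z\|^2\ge x^T(I+MM^T)^{-1}x .$$

For item 5, integrate over disjoint balls of radius $s/2$. □

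**Lemma 2.** *For $0\le k\le d$ and $d\ge1$, we have $N_k^*\ge(N_d^*)^{k/d}$. Hence $N_d^*/N_k^*\le C^{(d-k)/d}$.*

*Proof.* The case $k=0$ is trivial. We use Finner's inequality [6]: if every index in $\{1,\dots,d\}$ belongs to exactly $k$ of the sets $I_j$, then for nonnegative $f_j$,

$$\int_{\mathbb R^d}\prod_jf_j(x_{I_j})^{1/k}\,dx\le\prod_j\Big(\int f_j\Big)^{1/k}.$$

Let $Y\subset\mathbb R^d$ be an optimal projection of $T$. Take the $d$ cyclic intervals of length $k$ as the $I_j$, and put $f_j(x_{I_j})=\max_{y\in Y}\varphi_k(x_{I_j}-y_{I_j})$. Then $\max_y\varphi_d(x-y)\le\prod_jf_j^{1/k}$ and $\int f_j\le N_k^*$. Thus $N_d^*\le(N_k^*)^{d/k}$. The second claim follows from $N_d^*\le C$. □

Geisser [8] computed the Bayes error on a line. In our notation, if the consecutive gaps between the projected means are $\delta_i$, then

$$N=1+\sum_i\big(2\Phi(\delta_i/2)-1\big).\tag{1}$$

The algorithm of [10] maximizes (1) exactly. In higher dimensions, surrogate criteria are common, such as the weighted scatter of Loog et al. [12] and the minimum distance of Bian and Tao [2].

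It is well known that optimal feature sets can fail to be nested. Cover and Van Campenhout [4] proved a strong form of this for subsets of given measurements, and Frank et al. [7] give a Gaussian example. Szwagier and Pennec [15] illustrate the phenomenon for subspaces, including those of trace ratio LDA, and propose optimizing directly over flags. For set functions, Bernstein et al. [1] obtain nested solutions within a constant factor of optimal. Their hypotheses exclude our setting, where one additional feature can multiply the accuracy by a factor of order $\sqrt C$. We know of no earlier determination of either price defined above.

We first evaluate the recursion of [10]. It selects a unit vector $v_k\perp v_1,\dots,v_{k-1}$ that maximizes $N(\operatorname{span}v_k)$, and sets $F_d=\operatorname{span}(v_1,\dots,v_d)$.

**Theorem 1.** *For fixed $d\ge2$, the worst-case value of $N_d^*/N(F_d)$ for this recursion is $\Theta(C^{1-1/d})$. For $d\ge3$ and every $\epsilon>0$, there is a problem with $g_d^*<\epsilon$ and $g(F_d)>1-\epsilon$.*

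*Proof.* The upper bound follows from $N(F_d)\ge N_1^*$ and Lemma 2.

For the lower bound, fix an integer $s\ge1$, let $n\to\infty$, and put $\ell=2dsn$. Implied constants may depend on $d$ and $s$. In $\mathbb R^{2d}$, let $T$ consist of the $d$ rods $\{t\mathbf e_j:t\in n^{-1}\mathbb Z,\ |t|\le\ell\}$, $j\le d$, together with the grid $s\{0,\dots,n-1\}^d$ in the last $d$ coordinates. There are $n^d+O(n^2)$ classes.

Apply (1) to rod $j$, using $2\Phi(\delta/2)-1\ge\delta(1-\delta^2)/\sqrt{2\pi}$. Together with Lemma 1.2, this gives, for every unit $v$ and $j\le d$,

$$(1-n^{-2})\,\ell\,|v^T\mathbf e_j|\ \le\ \sqrt{\pi/2}\,\big(N(\operatorname{span}v)-1\big)\ \le\ \max_{\mu\in T}|v^T\mu|.\tag{2}$$

We claim that, up to sign, $v_1,\dots,v_d$ lie within $O(1/n)$ of distinct vectors among $\mathbf e_1,\dots,\mathbf e_d$. Suppose this holds before step $k$, and let $\mathbf e_j$ be unused. Its normalized projection onto the complement of $v_1,\dots,v_{k-1}$ has $j$th coordinate $1-O(n^{-2})$. By (2) and the optimality of $v_k$, some mean satisfies $|v_k^T\mu|\ge\ell(1-O(n^{-2}))$. Grid points have norm at most $\ell/2$, so this mean is on a rod. Hence $v_k$ is within $O(1/n)$ of the direction of that rod, which is unused by orthogonality. This proves the claim.

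It follows that the grid projects into a box of $F_d$ with sides $O(1)$. Each rod projects into a segment of length $O(n)$. Therefore $N(F_d)=O(n)$, whereas $N_d^*\ge n^d\Pr(\|Z\|<s/2)$. Taking $s=1$ gives the first statement. For $d\ge3$ we have $C\sim n^d$, and a large fixed $s$ gives the second. □

We now ask how much of this loss is unavoidable.

## 3 The Best Line and the Best Plane

Our examples are grids whose basis turns slowly as the scale changes. Given a matrix path $B:[0,n]\to\mathbb R^{p\times d}$, define

$$\mathcal T(B)=\Big\{\sum_{j=0}^{n-1}2^jB(j)\,\varepsilon_j\ :\ \varepsilon_j\in\{0,1\}^d\Big\}.$$

This adapts the binary construction of small Besicovitch sets in the plane due to Keich [11]. It is also related to Falconer's sets with prescribed projections [5]. The next lemma shows that a projection is compressed as soon as it degenerates at a single scale.

**Lemma 3.** *Let $B$ be $\eta$-Lipschitz in operator norm, let the $d$ columns of $W$ be an orthonormal basis of $V$, and let $0<\tau\le n$. If $\sigma_1\ge\dots\ge\sigma_d$ are the singular values of $W^TB(\tau)$, then*

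$$N(\mathcal T(B)|V)\le e^d\,2^{nd}\prod_{i=1}^d\big(\sigma_i+2\eta+2^{-\tau}\big).$$

*Proof.* Put $J=\lceil\tau\rceil$. Fixing the $\varepsilon_j$ with $j\ge J$ covers $\mathcal T(B)$ by $2^{(n-J)d}$ translates of the set of sums over $j<J$. Each such sum equals $B(\tau)z+z'$, where $z=\sum_{j<J}2^j\varepsilon_j$ and

$$\|z\|\le2^J\sqrt d,\qquad\|z'\|\le\eta\sqrt d\sum_{j<J}2^j(J-j)\le2\eta\,2^J\sqrt d .$$

Apply Lemma 1.4 with $M=2^J[\,W^TB(\tau),\ 2\eta I\,]$ and $r=2d$. Each translate contributes at most $e^d2^{Jd}\prod_i(2^{-J}+\sigma_i+2\eta)$. Summing these contributions proves the lemma. □

We use this lemma to build a curve that can only be classified well on lines within $45^\circ$ of the vertical, and a surface that can only be classified well on planes within $45^\circ$ of the horizontal. No such plane contains such a line.

**Theorem 2.** *We have $\rho_2(C)\ge c\ln C$, and $\Delta_D=1/2$ for every $D\ge2$. Both lower bounds hold with means in $\mathbb R^3$.*

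*Proof.* Let $s\ge1$ and $u(\tau)=(\cos(4\pi\tau/n),\sin(4\pi\tau/n))^T$. Define $\mathcal C_n=\mathcal T(B_1)$ and $\mathcal S_n=\mathcal T(B_2)$, where

$$B_1(\tau)=s\begin{pmatrix}u(\tau)\\1\end{pmatrix},\qquad B_2(\tau)=s\begin{pmatrix}I_2\\-u(\tau)^T\end{pmatrix}.$$

Both paths have norm $\sqrt2s$ and are $(4\pi s/n)$-Lipschitz. The range of $B_2(\tau)$ is the plane orthogonal to $B_1(\tau)$. The projection of $\mathcal C_n$ onto the vertical axis is $s\{0,\dots,2^n-1\}$. The projection of $\mathcal S_n$ onto the horizontal plane is $s\{0,\dots,2^n-1\}^2$.

If a unit vector $z$ has $z_3^2\le1/2$, then $z^TB_1(\tau)=0$ for some $\tau\in[n/2,n]$. This is because $u$ traverses the whole circle on that interval and $|z_3|\le\|(z_1,z_2)\|$. For such $\tau$, we have $2\eta+2^{-\tau}\le Ks/n$.

Now consider any flag. Write $F_1=\operatorname{span}v$ and $F_2=\nu^\perp$, with $v$ and $\nu$ orthonormal. Since $v_3^2+\nu_3^2\le1$, at least one of two cases occurs.

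* If $v_3^2\le1/2$, then $v^TB_1(\tau)$ vanishes somewhere in $[n/2,n]$. Lemma 3 gives, for every $n$,
$$N(\mathcal C_n|F_1)\le Ks\,2^n/n.\tag{3}$$
* If $\nu_3^2\le1/2$, then $\nu$ lies in the range of $B_2(\tau)$ for some $\tau\in[n/2,n]$. The projection of $B_2(\tau)$ onto $F_2$ is then singular. Lemma 3 gives, for every $n$,
$$N(\mathcal S_n|F_2)\le Ks^24^n/n.\tag{4}$$

In both cases $N(\mathcal S_n|F_1)\le Ks2^n$, since $\mathcal S_n$ has diameter $O(s2^n)$.

For the multiplicative bound, take $s=1$ and $T=\mathcal C_{3n}\cup\mathcal S_{2n}$. Then $|T|\le2^{4n+1}$, $N_1^*\ge2^{3n}/3$ and $N_2^*\ge2^{4n}/9$. In the first case, $N(F_1)\le K2^{3n}/n+K2^{2n}$. In the second, $N(F_2)\le2^{3n}+K2^{4n}/n$. Every flag therefore loses a factor of at least $cn$. Choose the largest $n$ with $2^{4n+1}\le C$. For bounded $C$, the claim follows from $\rho_2\ge1$.

For the additive lower bound, take $s=n^{1/3}$ and $T=\mathcal C_{2n}\cup(\mathcal S_n+t)$, where $t$ is a long horizontal vector. Here $C=2\cdot4^n$. The horizontal projections of the points of $\mathcal C_{2n}$ are at least $s$ apart. Indeed, the highest differing digit $j$ contributes a vector of length $s2^j$, and the lower digits contribute at most $s(2^j-1)$. Thus the horizontal projections of all $C$ means are $s$-separated. Lemma 1.5 now gives

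$$g_1^*\le\tfrac12+o(1),\qquad g_2^*=o(1).$$

Under (3), $N(F_1)=o(C)$, so $g(F_1)=1-o(1)$. Under (4), $N(F_2)\le C/2+o(C)$, so $g(F_2)\ge\frac12-o(1)$. Hence $\Delta_2\ge1/2$.

For the additive upper bound, let $k\le D$ be the first dimension with $N_k^*>C/2$, and take a flag through an optimal subspace of that dimension. If there is no such $k$, take any flag. Below dimension $k$, the optimal accuracy is at most $1/2$. From dimension $k$ on, the flag has accuracy above $1/2$. The excess error therefore never exceeds $1/2$. □

## 4 Extensions to Any Number of Features

### 4.1 Nesting the output of other algorithms

Suppose that some method has produced a subspace $V_d$ of dimension at most $d$ for each $d\le D$. These subspaces need not be optimal or related to each other. The following procedure merges them into one list.

> **Algorithm 1** Gaussian nesting
>
> Take weights $\lambda_1,\dots,\lambda_D\ge0$ with sum 1.
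>
> Form $\Sigma=\sum_d\lambda_dP_{V_d}$.
>
> Draw $w_1,\dots,w_D$ independently from the centered Gaussian with covariance $\Sigma$.
>
> Return $F_d=\operatorname{span}(w_1,\dots,w_d)$ for $d\le D$.

Its analysis counts colliding pairs, as in the classical estimates of Córdoba [3] and Mattila [13].

**Theorem 3.** *With probability at least $1/2$, Algorithm 1 satisfies all of the inequalities*

$$N(F_d)\ge\frac{\lambda_d^{d/2}\,N(V_d)}{K^D(1+\ln C)}\quad(d\le D),\qquad N(F_{d+1})\ge\frac{\lambda_d^{(d+1)/2}\,N(V_d)}{K^D}\quad(d<D).$$

*Proof.* Let $W_t=(w_1,\dots,w_t)$. The Chevet–Gordon inequality [9] states that $\mathbb E\|\Sigma^{1/2}G\|\le\sqrt{\operatorname{tr}\Sigma}+\sqrt{D\|\Sigma\|}$ for a standard Gaussian $p\times D$ matrix $G$. Here $\operatorname{tr}\Sigma\le D$ and $\|\Sigma\|\le1$. Hence $\|W_D\|\le8\sqrt D$ with probability at least $3/4$.

Fix $d$ with $\lambda_d>0$, and fix $t\in\{d,d+1\}$ with $t\le D$. Embed $V_d$ isometrically in $\mathbb R^d$, and choose one projected mean from each occupied unit cube. Call these points $x_1,\dots,x_Q$, and relabel so that $x_i$ comes from $\mu_i$. By Lemma 1.3, $Q\ge2^{-d}N(V_d)$. Put

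$$y_i=\frac{W_t^T\mu_i}{8\sqrt D},\qquad b=8\sqrt{D/\lambda_d}\ \ge\sqrt d .$$

Let $X$ count the ordered pairs $(i,j)$, including $i=j$, for which $y_i$ and $y_j$ share a unit cube of $\mathbb R^t$.

If $\|x_i-x_j\|=r$, the coordinates of $y_i-y_j$ are independent centered Gaussians with standard deviation at least $r/b$. The probability of sharing a cube is therefore at most

$$\min\{1,b/r\}^t\le\Big(\frac{2b}{r+\sqrt d}\Big)^t.$$

Suppose that $x_j$ is the $k$th closest point to $x_i$, counting $x_i$ itself. Then $k$ disjoint unit cubes fit in a ball of radius $r+\sqrt d$. A ball of radius $R$ has volume at most $(2\pi eR^2/d)^{d/2}$, so $r+\sqrt d\ge k^{1/d}\sqrt{d/(2\pi e)}$. Using $(D/d)^{t/2}\le(D/d)^d\le e^D$, we obtain

$$\mathbb EX\le Q\,K^D\lambda_d^{-t/2}\sum_{k=1}^Qk^{-t/d}.\tag{5}$$

The sum is at most $1+\ln C$ when $t=d$, and at most $1+d$ when $t=d+1$.

There are at most $2D$ pairs $(d,t)$. By Markov's inequality, $X\le8D\,\mathbb EX$ holds for all of them with probability at least $3/4$. By Cauchy–Schwarz, the $y_i$ occupy at least $Q^2/X$ cubes. Finally, when $\|W_D\|\le8\sqrt D$, the map $W_t^T/(8\sqrt D)$ is a contraction that factors through $P_{F_t}$. Lemma 1 then gives $N(F_t)\ge3^{-t}Q^2/X$. Substituting (5) proves both inequalities. □

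Take the $V_d$ optimal and $\lambda_d=1/D$. Theorems 2 and 3 then show that $\rho_D(C)=\Theta(\ln C)$ for every fixed $D\ge2$. Moreover, the same list satisfies $N(F_{d+1})\ge N_d^*/(K^DD^{D/2})$ for all $d<D$. With one spare feature, the loss is thus bounded independently of the number of classes.

### 4.2 The optimal weights

Uniform weights are wasteful when $D$ grows. Low dimensions need less weight, and some dimensions can be skipped. Correcting for both effects gives the sharp result.

**Theorem 4.** *There are absolute constants $K,\gamma>0$ with the following properties. For $2\le D\le L=\ln C$, put $m=\min\{D,L/D\}$ and $q=m/\ln(2m)$. Then*

$$K^{-D}q^{D/2}L\ \le\ \rho_D(C)\ \le\ K^Dq^{D/2}L.\tag{6}$$

*For $D\ge L$ and all sufficiently large $C$, we have $C^\gamma\le\rho_D(C)\le\sqrt C$.*

*Proof of the upper bounds.* Since $m\ge1$, we have $q\ge e/2$ and $\ln q\ge c\ln(2m)$. Set $d_0=D$ and $d_{i+1}=\lfloor d_ie^{-1/m}\rfloor$, stopping at zero. For $d_i>0$ we have $D/d_i\ge1+i/m$, so

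$$\Lambda:=\sum_{d_i>0}q^{-D/d_i}\le\sum_{i\ge0}q^{-1-i/m}\le\frac1q\Big(1+\frac m{\ln q}\Big)\le K .$$

Run Algorithm 1 on optimal subspaces, with $\lambda_{d_i}=q^{-D/d_i}/\Lambda$ and all other weights zero. By Theorem 3, some flag loses at most $K^Dq^{D/2}L$ at every $d_i$. This also holds at dimension zero, where $F_0=\{0\}$.

Any other dimension satisfies $d_{i+1}<d<d_i$ for some $i$. Then $d\ge d_{i+1}+1>d_ie^{-1/m}$, and

$$1\le d-d_{i+1}\le d_i-(d_{i+1}+1)<d_i/m<ed/m .$$

This is impossible if $m=D$, so $m=L/D$. Lemma 2 gives $N_d^*/N^*_{d_{i+1}}\le C^{e/m}=e^{eD}$. Since $F_d\supseteq F_{d_{i+1}}$, the upper bound in (6) follows.

The bound $\rho_D(C)\le\sqrt C$ holds for every $D$. Pass the flag through an optimal subspace of the first dimension $k$ with $N_k^*>\sqrt C$, if there is one, and use $1\le N\le C$. □

### 4.3 The matching lower bound

We give each of many dimensions its own group of classes, with mutually orthogonal target subspaces. A flag cannot be close to all of these targets.

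*Proof of the lower bounds in Theorem 4.* Let $m_0$ be a large absolute constant. If $m<m_0$, then $q^{D/2}\le K^D$ and Theorem 2 suffices. We therefore assume $m\ge m_0$, so that both $D$ and $L/D$ are large.

Let $\mathcal E$ be the set of integers in $[D-D/\ln m,\ D]$. Then $|\mathcal E|\ge D/\ln m$. Since $q\le m$, every $k\in\mathcal E$ satisfies

$$k\ge D/2,\qquad q^{-k/2}\le e^{D/2}q^{-D/2}.\tag{7}$$

For $k\in\mathcal E$ define

$$a=\frac L{4D}\ge\frac m4,\qquad h_k=a(D+k),\qquad R_k=e^{h_k/k}\ge e^{2a},\qquad n_k=\lfloor\log_2R_k\rfloor .$$

For all $k,d\in\mathcal E$,

$$R_k^{\min\{k,d\}}\le e^{h_d-a|k-d|}.\tag{8}$$

This is an equality for $k\le d$. For $k>d$ it follows from $dh_k/k=h_d-aD(k-d)/k$.

Let $\mathbb R^p$ be the orthogonal sum of subspaces $V_k$ of dimension $k$, for $k\in\mathcal E$. Then $p\le D^2$. Let the columns of $U_k$ be an orthonormal basis of $V_k$. The means are

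$$T=\bigcup_{k\in\mathcal E}T_k,\qquad T_k=\mathcal T(B_k),$$

where the paths $B_k:[0,n_k]\to\mathbb R^{p\times k}$ are specified below and satisfy $U_k^TB_k(\tau)=I$. The number of means is at most $De^{h_D}=D\sqrt C\le C$. The projection of $T_k$ onto $V_k$ is a unit grid with $2^{n_kk}$ points, so

$$N_k^*\ge3^{-k}2^{n_kk}\ge6^{-D}e^{h_k}.$$

By subadditivity, it suffices to show that every flag has a dimension $d\in\mathcal E$ with

$$N(T_k|F_d)\le K^De^{h_d}q^{-D/2}/L\qquad\text{for all }k\in\mathcal E.\tag{9}$$

Given a flag, put $\alpha_k=\operatorname{tr}(P_{F_D}P_{V_k})/D$, so that $\sum_k\alpha_k=1$. Once $d$ is chosen, $W$ denotes an orthonormal basis of $F_d$. Since $F_d\subseteq F_D$, the Frobenius norm satisfies $\|W^TU_k\|_F^2\le D\alpha_k$.

*Case 1: $L\le e^D$.* The factor $L$ in (9) can be absorbed into $K^D$, and we take $B_k\equiv U_k$. We have

$$\frac1{|\mathcal E|}\sum_{d\in\mathcal E}\sum_{k\in\mathcal E}\alpha_ke^{-2a|k-d|/D}\le\frac{\ln m}D\Big(1+\frac Da\Big)\le\frac{5\ln m}m\le\frac5q .$$

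Thus some $d\in\mathcal E$ satisfies $\alpha_k\le(5/q)e^{2a|k-d|/D}$ for all $k$.

The set $T_k$ lies in $\{R_kU_kz:\|z\|^2\le D\}$, and $W^TU_k$ has rank at most $r=\min\{k,d\}$, where $r\ge D/2$. Lemma 1.4 and the arithmetic-geometric mean inequality give

$$N(T_k|F_d)\le e^{D/2}\Big(1+\frac{R_k^2D\alpha_k}r\Big)^{r/2}\le e^{D/2}R_k^r\big(R_k^{-2}+2\alpha_k\big)^{r/2}.$$

Since $R_k^{-2}\le e^{-m}\le1/q$, the last factor is at most $(11/q)^{r/2}e^{a|k-d|}$. Now (7) and (8) yield (9).

*Case 2: $L>e^D$.* Here $m=D$, and we use turning grids to gain the factor $L$. Fix an orthonormal basis of $V_k^\perp$. Let $B_k=U_k$ on $[0,n_k/2]$. On $[n_k/2,n_k]$, let $B_k-U_k$ traverse at constant speed the piecewise linear loops

$$0\ \to\ Df\mathbf e_i^T\ \to\ -Df\mathbf e_i^T\ \to\ 0,$$

one for each vector $f$ of that basis and each coordinate vector $\mathbf e_i\in\mathbb R^k$. Then $\|B_k(\tau)\|\le1+D$. The total length is at most $4D^4$, and $n_k\ge2a=L/(2D)$. The Lipschitz constant is therefore $\eta\le16D^5/L$. For $\tau\ge n_k/2$, using $2^{-n_k/2}\le 2/n_k$ and $L>e^D$, we get

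$$2\eta+2^{-\tau}\le\theta:=36D^5/L\le q^{-1/2}.$$

Choose $d$ with $\alpha_d\le1/|\mathcal E|$. Then $\|W^TU_d\|_F^2\le\ln D$.

First consider $k\ne d$. If $k<d$, then $N(T_k|F_d)\le|T_k|\le R_k^k$. If $k>d$, note that $T_k$ lies in a ball of radius $(1+D)\sqrt D\,R_k$, so Lemma 1.2 gives $N(T_k|F_d)\le(D^2R_k)^d$. By (8), both bounds are at most $D^{2D}e^{h_d-a}$. Since $m_0\le D<\ln L$,

$$a\ge\frac L{4\ln L}\ge3D\ln D+\ln L .$$

As $q\le D$, this proves (9) for $k\ne d$.

Now consider $k=d$. Some column $u_i$ of $U_d$ satisfies $\|W^Tu_i\|^2\le(\ln D)/d\le1/2$. Choose a unit vector $v\in F_d$ orthogonal to the other $d-1$ columns. Then $|v^Tu_i|\le1/\sqrt2$, and the component of $v$ in $V_d^\perp$ has norm at least $1/\sqrt2$. Because $p\le D^2$, some basis vector $f$ has $|v^Tf|\ge1/(\sqrt2D)$. Consequently

$$v^T(U_d+tf\mathbf e_i^T)=0\qquad\text{for some }|t|\le D .$$

The path $B_d$ visits this matrix at some $\tau\ge n_d/2$. The singular values of $W^TB_d(\tau)$ then satisfy $\sigma_d=0$ and $\sigma_1\le1+D$. This matrix is a rank-one perturbation of $W^TU_d$, so $\sigma_{j+1}\le\sigma_j(W^TU_d)$. It follows that $\sum_{j=2}^{d-1}\sigma_j^2\le\ln D$. Since $d-2\ge D/4$,

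$$\prod_{j=2}^{d-1}(\sigma_j+\theta)\le\Big(\sqrt{\frac{\ln D}{d-2}}+\theta\Big)^{d-2}\le\Big(\frac3{\sqrt q}\Big)^{d-2}.$$

Lemma 3 now gives

$$N(T_d|F_d)\le e^d\,e^{h_d}\,(D+2)\Big(\frac3{\sqrt q}\Big)^{d-2}\frac{36D^5}L .$$

With (7) and $q\le D$, this proves (9), and hence (6).

It remains to treat $D\ge L$. Fix the constant $K$ in (6), and choose $m_1\ge2$ so that $m/\ln(2m)\ge e^2K^2$ whenever $m\ge m_1$. For large $C$, the integer $D'=\lfloor L/m_1\rfloor$ satisfies $\min\{D',L/D'\}\ge m_1$. Therefore $\rho_D(C)\ge\rho_{D'}(C)\ge e^{D'}\ge C^{1/(2m_1)}$. □

## 5 Conclusions

No method that returns one ordered list of linear features can stay within a constant factor of the Bayes optimal accuracy, even for homoscedastic Gaussians in three dimensions. For any fixed number $D\ge2$ of features, the unavoidable factor is $\Theta(\ln C)$ and the unavoidable excess error is $1/2$ in the worst case. Theorem 4 describes the transition from this logarithmic loss to a polynomial one as the list grows. Algorithm 1 attains the optimal ratio up to a constant per feature. For two features, it replaces the $\Theta(\sqrt C)$ loss of recursive extraction by $O(\ln C)$.

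These are worst-case results for known means, and the lower bounds require many classes. Algorithm 1 takes the individual subspaces as input, so it does not address the cost of finding them. The exact exponent of $C$ for lists of unrestricted length, which lies between $\gamma$ and $1/2$, remains open.
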